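# How Many Lost Sales Must a Warehouse Record? Sharp Regret Thresholds for Indivisible Products of Different Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Chen and Duenyas (2016) obtain $O(\sqrt T)$ regret for a capacitated multi-product inventory system with i.i.d. censored demand. They extend this rate to products of different sizes and, separately, to integer quantities with a lost-sales indicator. We determine what is achievable when both features are present and up to $r\ge1$ lost sales per product are recorded each period. Regret is measured against the best fixed base-stock vector, and each product's probability of positive demand is bounded below.

The answer depends on two integers $\underline r\le\bar r$ determined by the sizes alone. Under nonstationary demand, regret $O(\sqrt T\log T)$ is attainable if $r\ge\underline r$. Otherwise every policy has worst-case regret $\Omega((T/\log T)^{2/3})$. Under i.i.d. demand with a unique optimum, bounded regret is attainable if $r\ge\bar r$, and otherwise some instances force $\Omega(\log T)$. The lower bounds hold for all sufficiently large capacities when underage costs exceed holding costs. In that regime, an indicator preserves the square-root rate under nonstationary demand exactly when, of any two sizes, one divides the other.

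*Key words:* inventory, multi-product, censored demand, lost-sales indicator, regret lower bounds, Graver basis

## 1. Introduction

Shi, Chen and Duenyas (2016), henceforth SCD, study a firm that learns from sales data how to divide a warehouse among several products. They accommodate unequal product sizes by a change of units. They accommodate integer quantities by randomized rounding, together with an indicator of whether any demand was lost. A change of units does not preserve integrality, so these two arguments cannot be combined. Their analysis therefore leaves out a warehouse that stores whole items of different sizes.

**Model overview and research issue.** There are $n$ products with integer sizes $\mathbf v$ and a warehouse of capacity $M$. Orders are integral and arrive at once. Unsold stock carries over, and unmet demand is lost. The firm counts each product's lost sales up to a *recording depth* $r$, so $r=1$ is the lost-sales indicator.

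The guarantee of SCD might be improved in two directions. One could drop stationarity, as has since been done for continuous quantities. One could also lower the rate under i.i.d. demand, where bounded regret is possible for a single discrete product. We ask for which sizes and depths these improvements exist.

**Main results and contributions.** We define thresholds $\underline r(\mathbf v)\le\bar r(\mathbf v)$ from the minimal ways of trading some units for others in the warehouse, and we prove the following rates.

| Recording depth | Nonstationary demand, worst case | I.i.d. demand, unique optimum |
|---|---|---|
| $1\le r<\underline r$ | $T^{2/3}$, up to logarithms | $\log T$ |
| $\underline r\le r<\bar r$ | $O(\sqrt T\log T)$ | $\log T$ |
| $r\ge\bar r$ | $O(\sqrt T\log T)$ | $O(1)$ |

The benchmark is the best fixed base-stock vector, and constants in the last column depend on the demand law. The upper bounds hold for every capacity under a nondegeneracy condition on demand (Assumption 1). The lower bounds require a sufficiently large capacity and underage costs above holding costs.

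We have $\underline r\le1$ exactly when the sizes are *nested*, meaning that of any two, one divides the other. We have $\bar r=1$ exactly when the sizes are equal. With an indicator, sizes $(2,4)$ thus admit the square-root rate under nonstationary demand, while sizes $(2,3)$ force the exponent $2/3$.

The $T^{2/3}$ bound arises without a fixed ordering cost or a lead time, and every product has a customer in every period. The firm can replace one product by another only after selling it. We construct demand under which those are unfavorable moments to do so.

**Relevant literature.** Three lines of work bear on these results.

*Nonparametric inventory systems.* Huh and Rusmevichientong (2009) use a lost-sales indicator for one discrete product. Besbes and Muharremoglu (2013) show that in the i.i.d. discrete newsvendor problem, under a separation condition, the indicator reduces regret from logarithmic to bounded. Lugosi et al. (2024) obtain near-square-root regret for nonstationary discrete demand without an indicator, when stock does not carry over. Hihat et al. (2023) and Pineci and Xu (2026) obtain such rates with carry-over and nonstationary demand on convex capacity sets. Theorem 1 below shows that their conclusion can fail for integer quantities under one linear constraint, even when subgradients are observed.

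*Online learning with switching costs.* Our lower bound uses the multi-scale random walk of Dekel et al. (2014). Gan (2026) identifies $(T/\log T)^{2/3}$ as the optimal rate in their bandit problem, and Arora et al. (2019) treat side observations.

The closest work is Cesa-Bianchi et al. (2026). They prove that a feedback graph with switching costs admits near-square-root regret exactly when every pair of actions has a member that observes both. We use two of their ideas: a probe that stops once it falls behind, and the principle that gains within a block can pay for the variance of an estimator. Their theorem does not decide our problem. For $n\ge2$ and large $M$, our feedback graph fails their condition whatever the sizes. Their lower bound also uses unrestricted losses and a fee for switching, neither of which we have.

*Integer programming.* Our exchanges form a Graver basis (Graver 1975) and correspond to the primitive partition identities of Diaconis et al. (1996). Their role in separable convex optimization goes back to Murota et al. (2004).

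**General notation.** Superscripts index products. Vector inequalities are componentwise, $\mathbf g^+$ and $\mathbf g^-$ are the positive and negative parts of $\mathbf g$, and $\mathbf e_i$ is a unit vector. We write $h_{\min}=\min_i h^i$.

## 2. Multi-Product Inventory Systems with Indivisible Units

**System dynamics and objectives.** Fix positive integer sizes $\mathbf v$ and an integer $M\ge\max_i v^i$, and let

$$\Gamma=\{\mathbf y\in\mathbb Z^n_+:\mathbf v\cdot\mathbf y\le M\}.$$

The initial stock is $\mathbf x_1=\mathbf 0$. Period $t$ proceeds as follows.

(a) The firm orders up to a level $\mathbf y_t\in\Gamma$ with $\mathbf y_t\ge\mathbf x_t$.

(b) Demand $\mathbf D_t\in\{0,\dots,M\}^n$ occurs, and the firm observes $\min(D^i_t,y^i_t+r)$ for each $i$.

(c) The stock becomes $\mathbf x_{t+1}=(\mathbf y_t-\mathbf D_t)^+$.

Policies may be randomized and may depend on $T$. Let $h^i>0$ be the holding cost. Let $b^i=p^i-c^i>0$ be the underage cost, that is, the lost-sales penalty less the purchasing cost. The per-period cost of SCD equals $\mathbf p\cdot\mathbf d-f(\mathbf y,\mathbf d)$, where

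$$f(\mathbf y,\mathbf d)=\sum_{i=1}^n\big[(b^i+h^i)\min(y^i,d^i)-h^iy^i\big].$$

We call $f$ the profit. It is separable and concave in $\mathbf y$, and its values lie in an interval of length $\Lambda=M(\max_i b^i+\max_i h^i)$. The regret is

$$\mathcal R_T=\max_{\mathbf a\in\Gamma}\ \mathbb E\sum_{t=1}^T\big[f(\mathbf a,\mathbf D_t)-f(\mathbf y_t,\mathbf D_t)\big].$$

For i.i.d. demand this is the regret of SCD.

**ASSUMPTION 1.** *The demand process is unaffected by the firm's decisions and independent of its randomization. For a known $\mu>0$ and all $i,t$,*

$$\mathbb P(D^i_t\ge1\mid\mathbf D_1,\dots,\mathbf D_{t-1})\ge\mu.$$

We say that $\mathbf a$ *covers* $\mathbf a'$ if $\mathbf a'\le\mathbf a+r\mathbf 1$. A firm that stocks $\mathbf a$ can then compute the profits of both vectors.

**Primitive exchanges.** For integer vectors, write $\mathbf g'\sqsubseteq\mathbf g$ if each $g'^i$ lies weakly between $0$ and $g^i$, and $\mathbf v\cdot\mathbf g'$ lies weakly between $0$ and $\mathbf v\cdot\mathbf g$. A nonzero $\mathbf g$ is *primitive* if $\mathbf g'\sqsubseteq\mathbf g$ implies $\mathbf g'\in\{\mathbf 0,\mathbf g\}$.

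The primitive vectors are the Graver basis of the row $(1,\mathbf v)$ with the slack coordinate deleted, so they form a finite set $\mathcal G$. This set is closed under negation. Its only members without entries of both signs are the vectors $\pm\mathbf e_i$. Define

$$\underline r(\mathbf v)=\max_{\mathbf g\in\mathcal G}\min\big(\|\mathbf g^+\|_\infty,\|\mathbf g^-\|_\infty\big),\qquad \bar r(\mathbf v)=\max_{\mathbf g\in\mathcal G}\|\mathbf g\|_\infty .$$

Consider two stock vectors that differ by a primitive exchange. If $r\ge\underline r$, at least one covers the other. If $r\ge\bar r$, each covers the other. Neither threshold changes when $\mathbf v$ is rescaled.

**PROPOSITION 1.**
*(a) $\underline r\le1$ if and only if the sizes are nested.*
*(b) $\bar r=1$ if and only if the sizes are equal.*
*(c) For two coprime sizes $v^1\le v^2$, we have $\underline r=v^1$ and $\bar r=v^2$.*

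Proofs not given in the text appear in the Electronic Companion.

## 3. A Data-Driven Exchange Policy

Throughout this section $r\ge\underline r$ and $T\ge2$. To *pursue a target* $\mathbf a$, the firm orders up to $\mathbf a$ if $\mathbf x_t\le\mathbf a$ and orders nothing otherwise.

Let $w_0=\lceil\mu^{-1}\ln(nT^2)\rceil$. A *round* consists of $w=Mw_0$ periods with a common target. A *block* consists of a set-up round $0$ followed by working rounds $1,\dots,\tau$. Within a block, let $\phi_s(\mathbf y)$ be the profit of stocking $\mathbf y$ throughout round $s$, divided by $w\Lambda$. Put $\Phi=\sum_{s=1}^\tau\phi_s$.

We represent $\Gamma$ by the usual knapsack graph. An arc from $(i-1,m)$ to $(i,m+kv^i)$, where $k\ge0$ and $m+kv^i\le M$, stands for $k$ units of product $i$. We keep the arcs reachable from $(0,0)$. They form a set $E$ with $|E|\le n(M+1)^2$, and paths from $(0,0)$ to layer $n$ correspond to points of $\Gamma$.

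Let $\mathcal P$ be the polytope of unit flows on this graph, $V$ its direction space, and $\nu=\dim V$. To *sample* a flow, follow outgoing arcs with probabilities proportional to their flow. Since $\Phi$ is separable, it extends linearly to $\mathbb R^E$, and a sample $\mathbf y$ of $\omega$ has $\mathbb E\Phi(\mathbf y)=\Phi(\omega)$. For positive flows define

$$\langle\zeta,\zeta'\rangle_\omega=\sum_e\frac{\zeta_e\zeta'_e}{\omega_e^2},\qquad \mathcal D(\omega',\omega)=\sum_e\Big(\frac{\omega'_e}{\omega_e}-1-\ln\frac{\omega'_e}{\omega_e}\Big).$$

**Data-Driven Exchange Algorithm (DDX).**

**Step 0. (Initialization.)** Set

$$N=T/w,\qquad K=32|E|^3M^2\ln T,\qquad \tau=\lceil\sqrt{N/K}\,\rceil,\qquad \eta=\frac1{32\nu^2M^2\tau}.$$

Let $\omega$ minimize $\Psi(\omega)=-\sum_e\ln\omega_e$ over $\mathcal P$. Then carry out Steps 1–4 in every block.

**Step 1. (Drawing two stock vectors.)** Draw $\zeta$ uniformly from a $\langle\cdot,\cdot\rangle_\omega$-orthonormal basis of $V$. Since $|\zeta_e|\le\omega_e$, both $\omega\pm\zeta$ lie in $\mathcal P$. Sample $\mathbf y$ from $\omega-\zeta$ and $\mathbf y'$ from $\omega+\zeta$.

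**Step 2. (Reducing to one exchange.)** Split $\mathbf y'-\mathbf y$ into $L$ primitive vectors as in Lemma 1. Add them to $\mathbf y$ in uniformly random order, and let $\mathbf z\to\mathbf z'$ be a uniformly chosen step of the resulting path. If $\mathbf y=\mathbf y'$, set $L=0$ and $\mathbf z=\mathbf z'=\mathbf y$. Name the two endpoints $\mathbf a,\mathbf a'$ so that $\mathbf a$ covers $\mathbf a'$.

**Step 3. (Operating the block.)** Write $S_s=\sum_{j=1}^s[\phi_j(\mathbf a)-\phi_j(\mathbf a')]$ and $\Delta=S_\tau$. Run one of four routines, each with probability $1/4$.

- *Watch.* Pursue $\mathbf a$ throughout. This reveals $\Delta$.
- *Rest.* Pursue $\mathbf a'$ throughout.
- *Quit.* Draw $U$ uniformly from $(0,\tau)$. Pursue $\mathbf a$ through the first round $s$ with $S_s\le-U$, and $\mathbf a'$ afterwards.
- *Probe.* Draw $k$ uniformly from $\{0,\dots,\tau-1\}$. Pursue $\mathbf a$ from round $k$ through the first round $s>k$ with $S_s<S_k$, and $\mathbf a'$ in all other rounds.

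If a stopping condition is never met, the target stays at $\mathbf a$ until the block ends.

**Step 4. (Updating the flow.)** Let $Y=4L[\Phi(\mathbf z')-\Phi(\mathbf z)]$ after Watch, and $Y=0$ otherwise. Put $\hat G_e=\nu Y\zeta_e/(2\omega_e^2)$. Replace $\omega$ by the maximizer of $\eta\hat G\cdot\omega'-\mathcal D(\omega',\omega)$ over $\omega'\in\mathcal P$.

### 3.1. Overview of DDX and Its Properties

Steps 1 and 4 adapt the barrier method of Abernethy et al. (2008). Steps 2 and 3 deal with censoring and carry-over.

**Reaching targets.** Divide time into consecutive stretches of $w_0$ periods. Call a demand sequence *regular* if every product has positive demand in every complete stretch. By Assumption 1, regularity fails with probability at most $nTe^{-\mu w_0}\le1/T$.

On a regular sequence, a round without orders empties the warehouse. Also, a target that has been reached can be maintained. Hence a round with the same target as the preceding round stocks that target in all of its periods. The routines use observations only from such rounds. Should one of these rounds miss its target, DDX keeps its current target for the rest of the horizon.

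**Reducing to one exchange.** The vectors $\mathbf y$ and $\mathbf y'$ need not cover each other. The next lemma shows that Step 2 replaces them with no loss of expected profit and no bias.

**LEMMA 1.** *For distinct $\mathbf y,\mathbf y'\in\Gamma$, we can write $\mathbf y'-\mathbf y=\mathbf g_1+\dots+\mathbf g_L$ with $L\le2M$ and all $\mathbf g_k$ primitive, so that adding any subcollection to $\mathbf y$ gives a point of $\Gamma$. For every separable concave $F$:*

*(a) some $k$ satisfies $F(\mathbf y+\mathbf g_k)-F(\mathbf y)\ge[F(\mathbf y')-F(\mathbf y)]/L$;*

*(b) the random step of Step 2 satisfies*

$$L\,\mathbb E[F(\mathbf z')-F(\mathbf z)]=F(\mathbf y')-F(\mathbf y),\qquad \mathbb E[F(\mathbf z)+F(\mathbf z')]\ge F(\mathbf y)+F(\mathbf y').$$

**Earning a quadratic bonus.** Step 3 changes its target at most twice after set-up. Up to a constant, it still beats the average of the two endpoints by a multiple of $\Delta^2/\tau$, whichever endpoint is better.

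**LEMMA 2.** *On a regular sequence, given $\mathbf a$ and $\mathbf a'$, the expected profit of the working rounds, divided by $w\Lambda$, is at least*

$$\frac{\Phi(\mathbf a)+\Phi(\mathbf a')}2+\frac{\Delta^2}{8\tau}-\frac54 .$$

## 4. Performance Analysis under Nonstationary Demand

The following two theorems are our main result.

**THEOREM 1.** *Suppose that $1\le r<\underline r(\mathbf v)$ and $b^i>h^i$ for all $i$. There is $M_0(\mathbf v)$ such that every $M\ge M_0$ admits constants $c>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every policy, some deterministic demand sequence in $\{1,\dots,M\}^n$ gives*

$$\mathcal R_T\ge c\,(T/\log T)^{2/3}.$$

Such a sequence satisfies Assumption 1 with $\mu=1$.

**THEOREM 2.** *Suppose that $r\ge\underline r(\mathbf v)$ and Assumption 1 holds. For a universal constant $C$, every capacity $M$ and every $T\ge2$, DDX satisfies*

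$$\mathcal R_T\le C\Lambda\,n^{3/2}M^{9/2}\sqrt{T/\mu}\,\log(nT).$$

We have not optimized the powers of $n$ and $M$. Proposition 1(a) now gives the answer for the indicator.

**COROLLARY 1.** *Let $r=1$, let $b^i>h^i$ for all $i$, and let $M$ be sufficiently large. Regret $O(\sqrt T\log T)$ can be guaranteed under Assumption 1 if and only if the sizes are nested.*

### 4.1. Lower Bound – Two Tied Assortments and a Persistent Fashion (Proof of Theorem 1)

**Two tied assortments.** Let $\mathbf g$ be primitive with entries of both signs, oriented so that $\mathbf v\cdot\mathbf g\ge0$. Every large multiple of $\gcd(\mathbf v)$ is a combination of the sizes with positive integer coefficients. So for all large $M$ there is an integer vector $\mathbf u\ge\mathbf 1$ such that $\mathbf v\cdot(\mathbf u+\mathbf g^+)$ is the largest multiple of $\gcd(\mathbf v)$ not exceeding $M$. Put

$$\mathbf a_+=\mathbf u+\mathbf g^+,\qquad\mathbf a_-=\mathbf u+\mathbf g^-,\qquad\bar u^i=u^i+|g^i|.$$

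Let $\beta=\min_i(b^i-h^i)/2$ and $\kappa=\beta/(2M)$. Set $\theta^i=\kappa v^i\,(\mathbf v\cdot\mathbf g^-)/(\mathbf v\cdot\mathbf g^+)$ if $g^i>0$, and $\theta^i=\kappa v^i$ otherwise. Define tail probabilities $q^i(k)=\mathbb P(D^i\ge k)$ by

$$q^i(k)=\begin{cases}1,&k=1,\\ 1/2,&2\le k\le u^i,\\ (h^i+\theta^i)/(b^i+h^i),&u^i<k\le\bar u^i,\\ 0,&k>\bar u^i.\end{cases}$$

Since $0<\theta^i\le\kappa v^i\le\beta/2$, these are nonincreasing, and $q^i(k)\le1/2$ for $k\ge2$. The expected profit is

$$G(\mathbf y)=\sum_i\sum_{k=1}^{y^i}\big[(b^i+h^i)q^i(k)-h^i\big].$$

**LEMMA 3.** *The maximizers of $G$ on $\Gamma$ are exactly $\mathbf a_+$ and $\mathbf a_-$.*

Let $\gamma\in(0,\Lambda]$ be the gap to the next value of $G$, and let $\delta=\min(\gamma,h_{\min})/4$.

For a product with $g^i\ne0$, to *trim* it by $\lambda\in[0,h^i]$ is to lower $q^i(\bar u^i)$ by $\lambda/(b^i+h^i)$. This lowers $G(\mathbf y)$ by $\lambda$ if $y^i\ge\bar u^i$ and leaves it unchanged otherwise. If $|g^i|>r$, trimming does not affect the law of $\min(D^i,u^i+r)$. The trim is then invisible to a firm that stocks $u^i$ units.

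**The demand process.** Since $r<\underline r$, we may choose $\mathbf g$ and label the products so that $g^1>r$ and $g^2<-r$. Set

$$\ell=\lfloor\log_2T\rfloor+1,\qquad\varepsilon=(T\ell^2)^{-1/3},\qquad\rho=\frac{\gamma}{20\Lambda},\qquad\psi(x)=\frac1{1+e^{-x}}.$$

Draw three independent objects.

- A uniform sign $\chi$. It determines the better assortment.
- The walk of Dekel et al. (2014): $W_0=0$ and $W_t=W_{\mathrm{pa}(t)}+\xi_t$. Here $\mathrm{pa}(t)$ is $t$ minus the largest power of two dividing $t$, and the $\xi_t$ are i.i.d. $\mathcal N(0,1/\ell)$. Each $W_t$ has at most $\ell$ summands, so $\operatorname{Var}W_t\le1$.
- A *fashion* $Z_t\in\{\pm1\}$. This is a Markov chain with $Z_1$ uniform and $\mathbb P(Z_{t+1}=Z_t\mid Z_t)=(1+\rho)/2$.

In period $t$, trim product 1 by $\delta\psi(W_t-\chi\varepsilon)$ and product 2 by $\delta\psi(W_t+\chi\varepsilon)$. Denote the resulting tails by $q^i_t$ and the resulting expected profit by $G_t$.

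Let $s^i=1$ if $g^i>0$, and $s^i=-1$ otherwise. Given $(\chi,W,Z)$, demands are independent across products and periods, are at least $1$, and satisfy

$$\mathbb P(D^i_t\ge k\mid\chi,W,Z)=(1+s^iZ_t)\,q^i_t(k),\qquad k\ge2.\tag{1}$$

In particular, a product that is out of fashion has demand exactly $1$.

**Two key lemmas.** Fix a deterministic policy. Let $\sigma_t=-1$ if $\mathbf y_t=\mathbf a_-$, and $\sigma_t=1$ otherwise. Call period $t$ *stray* if $\mathbf y_t\notin\{\mathbf a_+,\mathbf a_-\}$. Call $t<T$ a *swap* if $\{\mathbf y_t,\mathbf y_{t+1}\}=\{\mathbf a_+,\mathbf a_-\}$. Let $N_0$ count stray periods and $N_1$ count swaps, and put

$$A=1+\mathbb E[N_0+N_1],\qquad\Xi_t=\delta\big[\psi(W_t+\varepsilon)-\psi(W_t-\varepsilon)\big].$$

The first lemma shows that swaps are costly, although the model charges nothing for them.

**LEMMA 4.** *The quantity $\bar{\mathcal R}=\mathbb E\sum_t[f(\mathbf a_\chi,\mathbf D_t)-f(\mathbf y_t,\mathbf D_t)]$ satisfies*

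$$\bar{\mathcal R}\ge\frac\gamma4\,\mathbb EN_0+\rho h_{\min}\,\mathbb EN_1+\sum_{t=1}^T\mathbb E\big[\Xi_t\mathbf 1\{\sigma_t\ne\chi\}\big].$$

The second shows that the firm learns little about $\chi$ without swaps or stray periods.

**LEMMA 5.** *For every $t$, $\ \mathbb P(\sigma_t\ne\chi)\ge\big(1-3\ell\varepsilon\sqrt A\big)/2$.*

*Proof of Theorem 1.* If $A>1/(36\ell^2\varepsilon^2)=(T/\ell)^{2/3}/36$, then Lemma 4 gives

$$\bar{\mathcal R}\ge\min(\gamma/4,\rho h_{\min})\big[(T/\ell)^{2/3}/36-1\big].$$

Otherwise Lemma 5 gives $\mathbb P(\sigma_t\ne\chi)\ge1/4$. By Chebyshev's inequality, $\mathbb P(|W_t|>4)\le1/16$. When $|W_t|\le4$ we have $\Xi_t\ge2\delta\varepsilon\psi'(5)$. Lemma 4 then gives

$$\bar{\mathcal R}\ge\tfrac38\delta\psi'(5)\,\varepsilon T=\tfrac38\delta\psi'(5)\,(T/\ell)^{2/3}.$$

So $\bar{\mathcal R}\ge c(T/\log T)^{2/3}$ for large $T$ and every deterministic policy. Averaging over the policy's random seed extends this to randomized policies. On each demand sequence the best fixed vector earns at least as much as $\mathbf a_\chi$, so some sequence has $\mathcal R_T\ge\bar{\mathcal R}$. **Q.E.D.**

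### 4.2. Upper Bound – Mirror Descent and the Quadratic Bonus (Proof of Theorem 2)

Index the complete blocks by $j$. The variance term of mirror descent turns out to equal the bonus of Lemma 2.

**LEMMA 6.** *On a regular sequence, every $\omega^*\in\mathcal P$ satisfies*

$$\mathbb E\sum_j\Phi_j(\omega^*-\omega_j)\le K\tau+1+\sum_j\frac{\mathbb E\Delta_j^2}{8\tau}.$$

*Proof of Theorem 2.* Fix a regular sequence and measure profit in units of $w\Lambda$. By Lemmas 1(b) and 2, the working rounds of block $j$ earn at least

$$\mathbb E\Phi_j(\omega_j)+\frac{\mathbb E\Delta_j^2}{8\tau}-\frac54$$

in expectation. Each set-up round loses at most $1$. There are at most $N/\tau$ complete blocks, and a final incomplete block loses at most $\tau+1$. By Lemma 6, the regret against any fixed vector is at most

$$K\tau+\frac{9N}{4\tau}+\tau+2.$$

If $N\ge K$, this is at most $9\sqrt{NK}$. If $N<K$, the trivial bound $N$ is smaller still. Irregular sequences contribute at most $\Lambda$ in the original units. Hence $\mathcal R_T\le9\Lambda\sqrt{wKT}+\Lambda$, and substituting $w$ and $K$ proves the claim. **Q.E.D.**

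## 5. Extensions

**Stationary demand.** In the i.i.d. setting of SCD, the relevant threshold is $\bar r$. Call a demand law *simple* if $\mathbb P(D^i\ge1)>0$ for all $i$ and the expected profit has a unique maximizer on $\Gamma$. SCD also assume uniqueness in their discrete extension.

**THEOREM 3.** *Let the demand vectors be i.i.d.*

*(a) If $r\ge\bar r(\mathbf v)$, a single policy has $\sup_T\mathcal R_T<\infty$ under every simple law.*

*(b) Suppose that $1\le r<\bar r(\mathbf v)$, that $b^i>h^i$ for all $i$, and that $M$ is sufficiently large. Then there are two simple laws with independent products and a constant $c>0$ such that, for all large $T$, every policy has $\mathcal R_T\ge c\log T$ under one of them.*

For equal sizes, part (a) improves the $O(\sqrt T)$ discrete guarantee of SCD to a constant that depends on the law. Part (b) shows that an indicator cannot deliver this improvement in general once two sizes differ.

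**Rates below the thresholds.** Standard bandit algorithms match Theorem 3(b), and they match Theorem 1 up to a factor of $\log T$.

**PROPOSITION 2.** *For every $r\ge1$, some policy has regret $O(T^{2/3}(\log T)^{1/3})$ under Assumption 1, and some policy has regret $O(\log T)$ under every simple i.i.d. law.*

## 6. Numerical Examples

Proposition 1 gives the following thresholds.

| Sizes | $\underline r$ | $\bar r$ |
|---|---|---|
| $(1,1,1)$ | 1 | 1 |
| $(2,4)$ | 1 | 2 |
| $(2,3)$ | 2 | 3 |
| $(1,100)$ | 1 | 100 |
| $(99,100)$ | 99 | 100 |

**A small hard warehouse.** For sizes $(2,3)$ and an indicator, the construction of Section 4.1 already applies at $M=11$, with $\mathbf a_+=(4,1)$ and $\mathbf a_-=(1,3)$.

**Pairs do not determine the threshold.** Among the sizes $(6,10,15)$, every pair has $\underline r\le3$. Now take $\mathbf g=(-4,4,-1)$, for which $\mathbf v\cdot\mathbf g=1$. The subcollections of $\mathbf g^-$ have volumes $0,6,12,18,24,15,21,27,33,39$. Only $0$ and $39$ are congruent to $0$ or $-1$ modulo $10$. So $\mathbf g$ is primitive, and the three products together have $\underline r\ge4$.

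---

# Electronic Companion

## EC.1. Primitive Exchanges – Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* For $i\ne j$, the vector $(v^j\mathbf e_i-v^i\mathbf e_j)/\gcd(v^i,v^j)$ is primitive. This proves the "only if" parts of (a) and (b) and the lower bounds in (c).

Now let the sizes be nested, and let $\mathbf g$ be primitive with entries of both signs. After a change of sign, a largest product $i$ in its support has $g^i>0$. There are two cases.

**Case 1: $\mathbf v\cdot\mathbf g^-<v^i$.** Then $\mathbf e_i-\mathbf g^-\sqsubseteq\mathbf g$.

**Case 2: $\mathbf v\cdot\mathbf g^-\ge v^i$.** List the units of $\mathbf g^-$ by decreasing size. Each size divides both $v^i$ and the preceding partial sum, so some partial sum equals $v^i$ exactly. Subtracting those units from $\mathbf e_i$ gives a vector $\mathbf g'\sqsubseteq\mathbf g$.

In both cases primitivity forces $\mathbf g^+=\mathbf e_i$, which proves (a). For equal sizes Case 2 applies and gives $\mathbf g=\mathbf e_i-\mathbf e_j$, which proves (b).

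For (c), let $\mathbf g=(k,-k')$ be primitive with $k,k'>0$, and suppose $\mathbf g\neq(v^2,-v^1)$. Then $k\ge v^2$ and $k'\ge v^1$ cannot both hold. If $k>v^2$, then $k'<v^1$, so $\mathbf v\cdot\mathbf g>v^1$ and $\mathbf e_1\sqsubseteq\mathbf g$. Similarly, $k'>v^1$ gives $-\mathbf e_2\sqsubseteq\mathbf g$. Both contradict primitivity, so $k\le v^2$ and $k'\le v^1$. **Q.E.D.**

*Proof of Lemma 1.* A nonzero vector $\mathbf g$ that is not primitive splits as $\mathbf g'+(\mathbf g-\mathbf g')$, with both parts nonzero and $\sqsubseteq\mathbf g$. Their 1-norms add to that of $\mathbf g$. Repeated splitting therefore writes $\mathbf y'-\mathbf y$ as a sum of $L\le\|\mathbf y'-\mathbf y\|_1\le2M$ primitive vectors, every subsum of which is $\sqsubseteq\mathbf y'-\mathbf y$.

Adding a subsum to $\mathbf y$ gives a point of the box spanned by $\mathbf y$ and $\mathbf y'$, with volume between theirs. Such a point lies in $\Gamma$.

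Let $F_0$ be the affine function obtained by replacing each summand of $F$ by its chord between $y^i$ and $y'^i$, or by a constant if these coincide. Then $F\ge F_0$ on the box, with equality at $\mathbf y$ and $\mathbf y'$. Hence

$$\sum_k[F(\mathbf y+\mathbf g_k)-F(\mathbf y)]\ge\sum_k[F_0(\mathbf y+\mathbf g_k)-F_0(\mathbf y)]=F(\mathbf y')-F(\mathbf y),$$

which gives (a).

The equality in (b) follows by telescoping. After $k$ steps the expected position is $\mathbf y+(k/L)(\mathbf y'-\mathbf y)$, so $\mathbb E[\mathbf z+\mathbf z']=\mathbf y+\mathbf y'$. Applying $F\ge F_0$ gives the inequality. **Q.E.D.**

## EC.2. The Lower Bound – Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* Unit $k$ of product $i$ contributes at least $\beta$ to $G$ if $k\le u^i$. It contributes $\theta^i$ if $u^i<k\le\bar u^i$, and $-h^i$ beyond that. In particular,

$$G(\mathbf a_+)=G(\mathbf a_-)=G(\mathbf u)+\kappa\,\mathbf v\cdot\mathbf g^-.$$

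Let $\mathbf y$ be a maximizer. Then $\mathbf y\le\bar{\mathbf u}$, since removing an excess unit raises $G$. If some $y^i<u^i$, then $G(\mathbf y)\le G(\mathbf u)-\beta+\kappa M<G(\mathbf u)$, which is impossible. So $\mathbf u\le\mathbf y\le\bar{\mathbf u}$, and each coordinate of $\mathbf g'=\mathbf y-\mathbf a_-$ lies between $0$ and $g^i$.

The choice of $\mathbf u$ gives $\mathbf v\cdot\mathbf y\le\mathbf v\cdot\mathbf a_+$, that is, $\mathbf v\cdot\mathbf g'\le\mathbf v\cdot\mathbf g$. If $\mathbf y\ne\mathbf a_\pm$, primitivity forces $\mathbf v\cdot\mathbf g'<0$. But then

$$G(\mathbf y)-G(\mathbf u)\le\kappa\,\mathbf v\cdot(\mathbf y-\mathbf u)<\kappa\,\mathbf v\cdot\mathbf g^-,$$

a contradiction. **Q.E.D.**

*Proof of Lemma 4.* Write $\mathbb E'$ for expectation given $(\chi,W)$. By (1), the expected profit of $\mathbf y$ in period $t$ given $(\chi,W,Z)$ is $G_t(\mathbf y)+Z_tH_t(\mathbf y)$, where

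$$H_t(\mathbf y)=\sum_is^i(b^i+h^i)\sum_{k=2}^{y^i}q^i_t(k),\qquad|H_t(\mathbf y)|\le\Lambda/2.$$

Since $\mathbb E'Z_t=0$,

$$\bar{\mathcal R}=\mathbb E\sum_t[G_t(\mathbf a_\chi)-G_t(\mathbf y_t)]-\mathbb E\sum_tZ_tH_t(\mathbf y_t).\tag{EC.1}$$

**The first sum.** For $\sigma=\pm1$ we have $G_t(\mathbf a_\sigma)=\max G-\delta\psi(W_t-\sigma\chi\varepsilon)$. So stocking $\mathbf a_{-\chi}$ loses $\Xi_t$. A stray period loses at least $\gamma-\delta\ge\gamma/2+\Xi_t$. Thus

$$G_t(\mathbf a_\chi)-G_t(\mathbf y_t)\ge\tfrac\gamma2\mathbf 1\{t\text{ stray}\}+\Xi_t\mathbf 1\{\sigma_t\ne\chi\}.\tag{EC.2}$$

**When swaps are possible.** Suppose $\mathbf y_t=\mathbf a_+$ and $Z_t=-1$. Then $D^1_t=1$. Since $g^1\ge2$, we get $x^1_{t+1}=\bar u^1-1>u^1$, so $\mathbf y_{t+1}\ne\mathbf a_-$. The same reasoning applies to product 2 when $\mathbf y_t=\mathbf a_-$ and $Z_t=1$. Hence every swap has $Z_t=\sigma_t$.

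Put $Q_t=(\sigma_{t+1}-\sigma_t)Z_t$. Then $Q_t=-2$ at swaps. At other times $Q_t\le2$, and $Q_t=0$ unless $t$ or $t+1$ is stray.

**The second sum.** Let $J_t=[H_t(\mathbf a_+)-H_t(\mathbf a_-)]/2$. Then

$$2J_t=\sum_i(b^i+h^i)\sum_{u^i<k\le\bar u^i}q^i_t(k).$$

The term with $i=1$ and $k=u^1+1$ is untrimmed and exceeds $h^1$. Therefore $h_{\min}/2\le J_t\le\Lambda/2$. Decompose

$$H_t(\mathbf y_t)=\tfrac12[H_t(\mathbf a_+)+H_t(\mathbf a_-)]+\sigma_tJ_t+[H_t(\mathbf y_t)-H_t(\mathbf a_{\sigma_t})].$$

The first term contributes nothing to $\mathbb E'[Z_tH_t(\mathbf y_t)]$.

Given $(\chi,W)$ and all earlier fashions and demands, $\mathbf y_t$ is determined and $Z_t$ has mean $\rho Z_{t-1}$, or mean $0$ if $t=1$. The third term vanishes outside stray periods and is at most $\Lambda$ in absolute value. Its total contribution is thus at most $\rho\Lambda\,\mathbb E'N_0$.

For the middle term, $\mathbb E'[\sigma_1Z_1]=0$ and

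$$\mathbb E'[\sigma_{t+1}Z_{t+1}]=\rho\,\mathbb E'[\sigma_{t+1}Z_t]=\rho\,\mathbb E'[\sigma_tZ_t]+\rho\,\mathbb E'Q_t.$$

Solving this recursion gives

$$\sum_tJ_t\,\mathbb E'[\sigma_tZ_t]=\sum_{k<T}\lambda_k\,\mathbb E'Q_k,\qquad\lambda_k=\sum_{t=k+1}^T\rho^{t-k}J_t\in\Big[\frac{\rho h_{\min}}2,\ \rho\Lambda\Big].$$

By the properties of $Q_k$, this is at most $-\rho h_{\min}\mathbb E'N_1+4\rho\Lambda\,\mathbb E'N_0$. Altogether,

$$\mathbb E\sum_tZ_tH_t(\mathbf y_t)\le-\rho h_{\min}\mathbb EN_1+5\rho\Lambda\,\mathbb EN_0.$$

Since $5\rho\Lambda=\gamma/4$, combining this with (EC.1) and (EC.2) proves the lemma. **Q.E.D.**

*Proof of Lemma 5.* Put $O_t=W_t-\sigma_t\chi\varepsilon$, with $O_0=\sigma_0=0$. Consider the enlarged record that lists, for each period, first $Z_t$, then $O_t$, then the firm's observation. Let $P_\pm$ be its law given $\chi=\pm1$. The record before period $t$ determines $\mathbf y_t$ and $\sigma_t$. We bound $\mathrm{KL}(P_+\|P_-)$ by the chain rule.

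**The fashion.** Its conditional law does not depend on $\chi$, so it contributes nothing.

**The walk.** We have

$$O_t=O_{\mathrm{pa}(t)}+\xi_t-(\sigma_t-\sigma_{\mathrm{pa}(t)})\chi\varepsilon,$$

with $\xi_t$ independent of the preceding record. The two conditional laws are Gaussian with variance $1/\ell$, and their means differ by at most $4\varepsilon$. The contribution is at most $8\ell\varepsilon^2\,\mathbf 1\{\sigma_t\ne\sigma_{\mathrm{pa}(t)}\}$.

If $\sigma_t\ne\sigma_{\mathrm{pa}(t)}$, then $(\mathrm{pa}(t),t]$ contains some $k$ with $\sigma_k\ne\sigma_{k-1}$. There are at most $1+N_1+2N_0$ such $k$. The intervals $(\mathrm{pa}(t),t]$ have at most $\ell$ distinct lengths, and those of equal length are disjoint. So the indicators sum to at most $\ell(1+N_1+2N_0)$.

**The observation.** If $\mathbf y_t=\mathbf a_+$, product 1 is trimmed by $\delta\psi(O_t)$ and the trim of product 2 is invisible. If $\mathbf y_t=\mathbf a_-$, the roles are reversed. In both cases the conditional law does not depend on $\chi$.

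In a stray period, product 1 is trimmed by $\delta\psi(O_t)$ and product 2 by $\delta\psi(O_t+2\chi\varepsilon)$. Given $Z_t$, the law of $D^2_t$ is a mixture of two fixed laws with weight $\psi(O_t+2\chi\varepsilon)$. The divergence between Bernoulli laws with means $\psi(x)$ and $\psi(x')$ is at most $(x-x')^2/8$, because $\psi'\le1/4$. By data processing, a stray period contributes at most $2\varepsilon^2$.

Adding these contributions,

$$\mathrm{KL}(P_+\|P_-)\le18\ell^2\varepsilon^2\big(1+\mathbb E[N_0+N_1\mid\chi=1]\big).$$

The same bound holds with the signs exchanged. Pinsker's inequality, averaged over the two directions, gives $\mathrm{TV}(P_+,P_-)\le3\ell\varepsilon\sqrt A$. Since $\sigma_t$ is a function of the record, $\mathbb P(\sigma_t\ne\chi)\ge(1-\mathrm{TV})/2$. **Q.E.D.**

## EC.3. The Upper Bound – Proofs of Lemmas 2 and 6

*Proof of Lemma 2.* Measure profit as a gain over $\Phi(\mathbf a')$. Watch gains $\Delta$ and Rest gains $0$. Note that $S_0=0$ and $|S_s-S_{s-1}|\le1$. Let $B=-\min_{0\le s\le\tau}S_s$, so that $0\le B\le\tau$. A round in which the target changes has gain at least $-1$.

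**Quit.** If $U>B$, the gain is $\Delta$. If $U\le B$, the routine stops with $S_s\ge-U-1$ and then changes target at most once. Its expected gain is therefore at least

$$\Delta\Big(1-\frac B\tau\Big)-\frac{B^2}{2\tau}-2.\tag{EC.3}$$

**Probe.** Call $k$ *lasting* if $S_s\ge S_k$ for all $s\in[k,\tau]$. Apart from at most two rounds in which the target changes, the gain is $\Delta-S_k\ge0$ if $k$ is lasting, and at least $-1$ otherwise.

The sequence $I_k=\min_{k\le s\le\tau}S_s$ is nondecreasing, from $-B$ to $\Delta$. If $I_{k+1}>I_k$, then $k$ is lasting, $S_k=I_k$, and $I_{k+1}-I_k\le1$. Hence

$$\sum_{k<\tau\text{ lasting}}(\Delta-S_k)\ge\sum_{k<\tau}(I_{k+1}-I_k)(\Delta-I_k)\ge\int_{-B}^\Delta(\Delta-x)\,dx.$$

The expected gain is thus at least

$$\frac{(\Delta+B)^2}{2\tau}-3.\tag{EC.4}$$

When (EC.3) and (EC.4) are added, the terms involving $B$ cancel and leave $\Delta+\Delta^2/(2\tau)-5$. The average gain of the four routines is therefore at least $\Delta/2+\Delta^2/(8\tau)-5/4$. **Q.E.D.**

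*Proof of Lemma 6.* Fix a block and condition on its flow $\omega$. By Lemma 1(b), $\mathbb E[Y\mid\zeta]=2\Phi(\zeta)$. Expanding in the orthonormal basis gives

$$\mathbb E[\hat G\cdot\zeta']=\Phi(\zeta')\qquad\text{for all }\zeta'\in V.\tag{EC.5}$$

Since $L\le2M$, we also have $|Y|\le8M\tau$ and $\mathbb EY^2\le16M^2\,\mathbb E\Delta^2$. Put $\alpha_e=\eta\hat G_e\omega_e$. Then $\sum_e\alpha_e^2=\eta^2\nu^2Y^2/4$, and therefore

$$|\alpha_e|\le\frac18,\qquad\frac1\eta\,\mathbb E\sum_e\alpha_e^2\le\frac{\mathbb E\Delta^2}{8\tau}.\tag{EC.6}$$

The updated flow $\omega'$ is positive. For any positive $\omega^\circ\in\mathcal P$, its first-order condition gives

$$\eta\hat G\cdot(\omega^\circ-\omega)=\mathcal D(\omega^\circ,\omega)-\mathcal D(\omega^\circ,\omega')+\big[\eta\hat G\cdot(\omega'-\omega)-\mathcal D(\omega',\omega)\big].$$

The bracket is at most

$$\sum_e\sup_{x>0}\big[(\alpha_e-1)(x-1)+\ln x\big]=\sum_e\big[-\alpha_e-\ln(1-\alpha_e)\big]\le\sum_e\alpha_e^2.$$

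Take $\omega^\circ=(1-1/T)\omega^*+\omega_1/T$. Since $\omega_1$ minimizes $\Psi$,

$$\mathcal D(\omega^\circ,\omega_1)=\Psi(\omega^\circ)-\Psi(\omega_1)\le|E|\ln T\le\eta K\tau.$$

Summing over blocks and applying (EC.5) and (EC.6) gives

$$\mathbb E\sum_j\Phi_j(\omega^\circ-\omega_j)\le K\tau+\sum_j\frac{\mathbb E\Delta_j^2}{8\tau}.$$

Finally, $\sum_j\Phi_j(\omega^*-\omega^\circ)\le N/T\le1$. **Q.E.D.**

## EC.4. Extensions – Proofs of Theorem 3 and Proposition 2

For a simple law, let $F(\mathbf y)=\mathbb Ef(\mathbf y,\mathbf D)$, let $\mathbf y^*$ be its maximizer, and let $\mu=\min_i\mathbb P(D^i\ge1)$. The warehouse holds at most $M$ units, so the expected wait to reach any target is at most $M/\mu$ periods.

*Proof of Theorem 3(a).* The policy runs in stages $k=1,2,\dots$, from an arbitrary first target. In stage $k$ it pursues its target $\mathbf a$ until the target is reached, and then stocks $\mathbf a$ for $k$ periods. Since $r\ge\bar r$, the vector $\mathbf a$ covers every member of

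$$\mathcal N(\mathbf a)=\{\mathbf a\}\cup\big((\mathbf a+\mathcal G)\cap\Gamma\big).$$

The next target is a member of $\mathcal N(\mathbf a)$ with the largest profit over those $k$ periods.

Call the stage *correct* if this choice maximizes $F$ on $\mathcal N(\mathbf a)$. By Hoeffding's inequality and the finiteness of $\Gamma$, stage $k$ is incorrect with probability at most $C_1e^{-c_1k}$, for positive constants depending on the instance. By Lemma 1(a), a correct stage strictly increases $F$ unless $\mathbf a=\mathbf y^*$, in which case it keeps $\mathbf y^*$.

If the $|\Gamma|$ stages before stage $k$ are all correct, then stages $k-1$ and $k$ both have target $\mathbf y^*$, and stage $k$ incurs no regret. The complementary event has probability at most $C_2e^{-c_1k}$. Hence

$$\mathcal R_T\le\sum_{k\ge1}C_2e^{-c_1k}\,\Lambda\,(k+M/\mu)<\infty.\qquad\textbf{Q.E.D.}$$

*Proof of Theorem 3(b).* Choose a primitive $\mathbf g$ with $\mathbf v\cdot\mathbf g\ge0$ and $|g^i|>r$ for some $i$. Since $|g^i|\ge2$, some $g^j$ has the opposite sign. Take the tails of Section 4.1, with independent products. Let $\mathbf a$ be the one of $\mathbf a_\pm$ with $a^i=u^i$.

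In both laws, trim product $j$ by $2\delta$. Trim product $i$ by $3\delta$ under $P_1$ and by $\delta$ under $P_2$. By Lemma 3, $\mathbf a$ is optimal under $P_1$ and the other assortment is optimal under $P_2$, each by a margin of at least $\delta$. The two laws have the same support, so their divergence $C_3$ is finite. They induce the same law of observations whenever $\mathbf y_t=\mathbf a$.

Let $X$ count the periods with $\mathbf y_t\ne\mathbf a$, and let $R$ be the larger of the two regrets. Then $R\ge\delta\,\mathbb E_1X$ and $R\ge\delta\,\mathbb E_2(T-X)$. By the chain rule, the divergence $\mathrm{KL}$ between the laws of the firm's history is at most $C_3\,\mathbb E_1X\le C_3R/\delta$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $P_1(\mathcal E)+P_2(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $\mathcal E$. Taking $\mathcal E=\{X\ge T/2\}$ gives

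$$2R\ge\frac{\delta T}4\,e^{-C_3R/\delta}.$$

Hence $R\ge c\log T$ for large $T$. **Q.E.D.**

*Proof of Proposition 2.* For the first bound we batch a bandit algorithm, as in Arora et al. (2012). Exp3 has regret $O(\sqrt{m|\Gamma|\log|\Gamma|})$ over $m$ plays with rewards in $[0,1]$ (Auer et al. 2002b). Let it choose one target per block, with the rounds of Section 3 and $\tau=\lceil N^{1/3}\rceil$.

On a regular sequence, the profit of the working rounds is observed and lies in a known interval of length $\tau$, in units of $w\Lambda$. The regret in those units is $O(\sqrt{N\tau}+N/\tau+\tau)$. Irregular sequences add at most $\Lambda$. In the original units the total is $O(T^{2/3}(\log T)^{1/3})$.

For the second bound, run UCB1 on $\Gamma$. Each play consists of reaching the chosen target and stocking it for one period, so the rewards of each target are i.i.d. UCB1 makes $O(\log T)$ suboptimal plays in expectation among its first $T$ (Auer et al. 2002a). Because the optimum is unique, every change of target is adjacent to a suboptimal play. Each change costs at most $\Lambda M/\mu$ in expectation, so the regret is $O(\log T)$. **Q.E.D.**
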